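# Non-oblivious local search for the k-facility location problem: a locality gap between 2 and 17/7

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the metric k-facility location problem we open at most k facilities so as to minimize their opening costs plus the distances from the clients to their nearest open facilities. We ask how good a search by swaps of constant size can be when it is guided by a potential other than the cost. We give a potential for which every local optimum costs at most $17/7+\epsilon\approx 2.429+\epsilon$ times as much as any solution of the same size, using swaps of $O(\epsilon^{-5})$ facilities. The best published locality gaps that we know of are $2+\sqrt3+\epsilon\approx3.732+\epsilon$ for this problem and $2.836+\epsilon$ for its special case, the k-median problem. The locality gap of our potential is at least $33/14\approx2.357$. We also show that, with opening costs and swaps of constant size, no potential in a broad class of sums over facilities and clients has locality gap below 2.

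**Keywords and phrases.** Approximation algorithm, non-oblivious local search, k-facility location, k-median.

## 1. Introduction

An instance of the metric k-facility location problem consists of a set $F$ of facilities, a set $C$ of clients, a metric $d$ on their locations, opening costs $f_i\ge0$ and an integer $k$. We look for a nonempty set $S\subseteq F$ of at most $k$ facilities that minimizes
$$\mathrm{cost}(S)=\mathrm{cost}_f(S)+\mathrm{cost}_s(S)=\sum_{i\in S}f_i+\sum_{j\in C}d(j,S).$$
When all opening costs are zero this is the k-median problem.

Jain and Vazirani [13] gave a 6-approximation algorithm for k-facility location. The ratio was lowered to 4 by Jain *et al.* [12] and to 3.25 by Charikar and Li [4]. For k-median, the ratio $2+\epsilon$ was reached in [2, 5], and a recent preprint [16] gives the optimal ratio $1+2/e+\epsilon$.

Local search is much simpler than these algorithms, and its limits are less well understood. Arya *et al.* [1] proved that exchanging up to $p$ facilities at a time has locality gap exactly $3+2/p$ for k-median. With opening costs, insertions, deletions and single swaps have locality gap 5 [8, 10]. Zhang [18] obtained $2+\sqrt3+\epsilon$ by using multiple swaps and scaling the opening costs. Samei and Solis-Oba [17] showed that swaps alone give the same bound, and that they give $3+2/p$ when the opening costs differ by a factor of less than $p+1$.

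To go below 3 one has to change the function that guides the search. Such a search is called *non-oblivious*, and for maximum coverage it attains the optimal approximation ratio [9]. Cohen-Addad *et al.* [6] brought this idea to k-median by charging each client also for its second nearest facility. They proved the bound $2.836+\epsilon$ for local optima that have a constant number of extra facilities. They also reported experiments suggesting 2.69 for a potential that uses three facilities, proved a lower bound of 2 for their own two-parameter family of potentials, and left the limits of the general approach open.

### 1.1. Contributions

A *p-swap* replaces at most $p$ facilities of a solution by the same number of other facilities. Our main result concerns the potential $\Phi$ defined in Section 2.

**Theorem 1.1.** *For every $\epsilon\in(0,1)$ there is $p=O(\epsilon^{-5})$ such that the following holds in every metric instance. If no p-swap decreases $\Phi(S)$, then*
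$$\mathrm{cost}(S)\le(17/7+\epsilon)\,\mathrm{cost}(S^*)\quad\text{for every }S^*\subseteq F\text{ with }|S^*|=|S|.$$
*For fixed $\epsilon$, running the search once for each size up to $k$ gives a polynomial-time $(17/7+\epsilon)$-approximation algorithm.*

The theorem needs no extra facilities and no bound on the ratio of the opening costs. The analysis loses at most $1/14$: for every constant $p$, the locality gap of $\Phi$ is at least $33/14$, even for k-median.

Our second result limits what other potentials can achieve. Call a potential *separable* if it has the form
$$\Psi(S)=\sum_{i\in S}\chi(f_i)+\sum_{j\in C}\psi(D_j(S)),$$
where $D_j(S)$ is the multiset of distances from $j$ to the facilities of $S$, $\chi(f)\to\infty$ as $f\to\infty$, and $0\le\psi(D)\le L\min D$ for some constant $L$. This class contains the cost, the scaled costs of [17, 18], the potentials of [6] with opening costs added, and $\Phi$.

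**Theorem 1.2.** *For every separable potential and every constant $p$, the locality gap of p-swaps for metric k-facility location is at least 2.*

The best locality gap obtainable with separable potentials and swaps of constant size therefore lies in $[2,17/7]$. We do not determine it exactly. Our subject is the locality gap; as an approximation ratio for k-median, $17/7$ is weaker than the ratios of [2, 5, 16].

Several ingredients come from earlier work.

- Searching each size separately with swaps alone is from [17], and scaling the opening costs is from [3, 18].
- Pairing an optimal facility with its nearest local facility is from [10]. In [6] this choice is randomized between the two nearest facilities.
- Well-separated pairs of facilities are treated separately in [7].
- Quadratically regularized assignments are known in fuzzy clustering [15] and under the name sparsemax [14]. Weights that decrease linearly with distance also occur in the rounding algorithms of [11, 16].

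The new elements are the potential, whose regularization is scaled by each client's own service cost, the use of the same assignment rule to pair the facilities, and the way in which facilities with many partners are closed.

### 1.2. Organization of the paper

Section 2 describes the potential and the algorithm. Section 3 proves Theorem 1.1 and gives the example with ratio $33/14$. Section 4 proves Theorem 1.2.

## 2. A local search algorithm with soft assignments

Throughout the paper
$$u=\tfrac37,\qquad \beta=2+u=\tfrac{17}7,\qquad \omega=1/\beta=\tfrac7{17}.$$
We write $x^+=\max\{x,0\}$, and $\|\cdot\|$ is the Euclidean norm. For a point $j$ and a nonempty set $T$ of facilities, let
$$\varphi_j(T)=\min_x\Big\{\sum_{t\in T}x_t\,d(j,t)+u\,d(j,T)\,\|x\|^2\Big\},\tag{2.1}$$
where $x$ ranges over the probability vectors on $T$. The potential is
$$\Phi(S)=\beta\,\mathrm{cost}_f(S)+\sum_{j\in C}\varphi_j(S).$$

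Adding facilities to $T$ never increases $\varphi_j(T)$, and $\varphi_j(T)\ge d(j,T)$. Taking $x$ uniform gives
$$\varphi_j(T)\le(1+u/h)D\quad\text{if $T$ has $h$ facilities within distance $D$ of $j$.}\tag{2.2}$$
In particular, $\mathrm{cost}(S)\le\Phi(S)\le\beta\,\mathrm{cost}(S)$.

Let $a=d(j,T)$. If $a>0$, the minimizer in (2.1) is $x_t=(\theta-d(j,t))^+/(2ua)$, where the *threshold* $\theta$ makes the coordinates sum to 1. It can be computed by sorting. If $a=0$, we take $\theta=0$ and let $x$ be the unit vector of a nearest facility. We call $x$ the *soft assignment* of $j$ to $T$. In both cases
$$d(j,t)\ge\theta-2ua\,x_t,\quad\text{with equality if }x_t>0.\tag{2.3}$$

**Algorithm 1.** Soft-Local-Search$(F,C,k)$

1. **for** $i\leftarrow1$ **to** $\min\{k,|F|\}$ **do**
2. $\quad S_i\leftarrow$ any set of $i$ facilities
3. $\quad$ **while** some p-swap turns $S_i$ into a set $S'$ with $\Phi(S')<(1-\epsilon/k)\Phi(S_i)$ **do** $S_i\leftarrow S'$
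4. **return** the set $S_i$ of least cost

Each iteration examines $|F|^{O(p)}$ swaps and reduces $\Phi$ by a factor of $1-\epsilon/k$. The running time on rational inputs is therefore polynomial for fixed $p$ and $\epsilon$.

## 3. Bounding the locality gap

Fix two sets $S$ and $S^*$ of the same size, which we denote by $k$. Assume that $1/\epsilon\ge10$ is an integer, and let $p=12\epsilon^{-5}$. All constants hidden by $O(\cdot)$ are absolute.

We write a swap as $\langle A,B\rangle$, where $A\subseteq S$, $B\subseteq S^*$, $|A|=|B|$ and $B\cap S\subseteq A$. It produces the set $(S\setminus A)\cup B$. We say that it *opens* $B$ and *closes* $A\setminus B$.

**Theorem 3.1.** *There is a family of p-swaps with nonnegative weights $w_{A,B}$, of total weight at most $k$, such that*
$$\sum w_{A,B}\big[\Phi((S\setminus A)\cup B)-\Phi(S)\big]\le\beta\,\mathrm{cost}(S^*)-\mathrm{cost}(S)+O(\epsilon)\big(\mathrm{cost}(S)+\mathrm{cost}(S^*)\big).$$

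At a local optimum the left side is nonnegative. When the loop of Algorithm 1 stops, the left side is at least $-\epsilon\beta\,\mathrm{cost}(S)$. Since the algorithm tries the size of an optimal solution, Theorem 1.1 follows after rescaling $\epsilon$.

### 3.1. Pairing

For $o\in S^*$ let $\pi(o)$ be a nearest facility of $S$, with $\pi(o)=o$ if $o\in S$. Let $P^o$ be the soft assignment of $o$ to $S$, taken to be the unit vector of $\pi(o)$ when $d(o,S)=0$.

Call $o$ *rigid* if $d(o,\pi(o))\le\epsilon\,d(o,s)$ for all $s\in S\setminus\{\pi(o)\}$, and *flexible* otherwise. The threshold of $P^o$ is at most $(1+2u)d(o,S)$. Hence for rigid $o$ the vector $P^o$ is the unit vector of $\pi(o)$.

We draw a random map $\sigma:S^*\to S$, independently for each $o$.

- If $o$ is rigid, then $\sigma(o)=\pi(o)$.
- If $o$ is flexible, then with probability $1-2\epsilon^2$ we draw $\sigma(o)$ from $P^o$. Otherwise we choose it uniformly from the two facilities of $S$ nearest to $o$.

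The *star* of $s\in S$ is $\sigma^{-1}(s)$. Let $E$ be the set of facilities whose star is empty. For each $s$, order $S^*$ by distance from $s$, breaking ties in a fixed way and putting $s$ first if $s\in S^*$.

Let $h=1+1/\epsilon$. The *core* of a star consists of its first $h$ members, or of all its members if there are fewer. A facility is *heavy* if its star has at least $h$ members. It is *crowded for $o$* if its star has at least $h$ members that precede $o$. We will use two facts.

I. The set of facilities that are crowded for $o$ does not depend on $\sigma(o)$, and all these facilities are heavy.

II. If $\sigma(o)$ is not crowded for $o$, then $o$ belongs to the core of its star.

**The idea behind the pairing.** We would like to exchange each facility for its whole star. The random choice then helps a client in one of two ways. Either the facility on which the client relies is likely to be exchanged for its optimal facility, or many other facilities are available and the quadratic term in (2.1) is small.

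A large star does not fit in one swap, so a heavy facility is exchanged only for its core. Because opening costs are scaled by $\beta$, it is enough to do this with weight $\omega=1/\beta$. The clients that are left behind then have $h$ new facilities nearby, and (2.2) applies.

### 3.2. Analysing the swaps for one client

Assume $k\ge2$. Fix a client $j$ and a facility $o\in S^*$ nearest to it. Number the facilities of $S$ so that their distances from $j$ satisfy $d_1\le d_2\le\dots\le d_k$. Put
$$a=d_1,\quad z=d(j,o),\quad r_s=d(o,s),\quad R=\min_s r_s,\quad \varphi=\varphi_j(S),\quad P=P^o.$$
Then $|r_s-d_s|\le z$ and $|R-a|\le z$. Let $q$ be the soft assignment of $j$ to $S$, with threshold $\theta$ and support $\{1,\dots,n\}$. Let $\tau$ be the threshold of $P$.

The loss caused by closing $s$ is $\ell_s=\varphi_j(S\setminus\{s\})-\varphi\ge0$. It vanishes for $s>n$. After $s$ is exchanged for $o$, the potential of $j$ is at most $I_s$, where
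$$I_1=(1+u)z,\qquad I_s=\varphi_j(\{1,o\})\le(1+u)z\quad(s\ne1).$$
Let $\ell'_1=\min\{\ell_1,\,2a+z-\varphi\}\ge0$, and let $\ell'_s=\ell_s$ for $s\ne1$. In the next lemma, $Y$ will later be the set of facilities that are crowded for $o$.

**Lemma 3.2.** *For every $Y\subseteq S$,*
$$\sum_sP_sI_s+\sum_{s\notin Y}(1-P_s)\ell_s+\omega\sum_{s\in Y}\ell'_s\le\varphi+\beta z-a.\tag{3.1}$$

The proof occupies the rest of Section 3.2. Define
$$X=\sum_{s\notin Y}(1-P_s)\ell_s+\omega\sum_{s\in Y}\ell'_s-(\varphi-a).$$
Since $\beta=2+u$, the inequality $X\le z$ implies (3.1). We prove $X\le z$ in all cases except that of Section 3.2.2, where we prove (3.1) directly.

When $a>0$ we may scale the distances so that $a=1$. Write
$$y=1-q_1,\quad \delta=q_1-q_2,\quad Q=\|q\|^2,\quad Q'=Q-q_1^2,\quad \Delta=u(y^2+Q').$$
Then $Q'\le q_2y$ and $q_1-Q=\sum_sq_s(q_1-q_s)\ge y\delta$. By (2.3),
$$\varphi-1=uQ+2u(q_1-Q)=u-\Delta.\tag{3.2}$$

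Suppose $n\ge2$, so that $d_2=1+2u\delta$. For $s\le n$, move the mass $q_s$ according to a probability vector $\nu$ on $S\setminus\{s\}$, and call the resulting vector $q'$. The gradient of the objective in (2.1) at $q$ has coordinates $\theta+(d_t-\theta)^+$. Expanding the quadratic gives
$$\ell_s\le uq_s^2(1+\|\nu\|^2)+q_s\sum_t\nu_t(d_t-\theta)^++[s=1]\,2u^2\delta\|q'\|^2.\tag{3.3}$$
The last term accounts for the change of the nearest distance from 1 to $d_2$.

The next lemma compares the two soft assignments.

**Lemma 3.3.** *Let $a=1$. If $q_s>0$ and $P_t>0$, then*
$$u(q_s-q_t)+\tfrac12(d_t-\theta)^++uR(P_t-P_s)\le z.\tag{3.4}$$
*Moreover, for every $s$,*
$$\min\{P_s,q_s\}\ge q_s-z(1/u+q_1),\tag{3.5}$$
$$(1+z)\min\{P_s,q_s\}\ge q_s-z(1/u+1-q_s).\tag{3.6}$$

*Proof.* By (2.3), $d_t-d_s=2u(q_s-q_t)+(d_t-\theta)^+$ and $r_s-r_t\ge2uR(P_t-P_s)$. The left sides add up to at most $2z$, which gives (3.4).

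For the other two claims we may assume $P_s<q_s$. Choose $t$ with $P_t>q_t$. Then (3.4) gives
$$RP_s\ge q_s-z/u-(1-R)q_t\ge q_s-z/u-zq_t.$$
Inequality (3.6) follows from $R\le1+z$ and $q_t\le1-q_s$. If $R\le1$, then (3.5) follows from $q_t\le q_1$. If $R>1$, the middle expression is at least $q_s-z/u$, and $RP_s\le P_s+zq_1$. ☐

#### 3.2.1. The case $1\in Y$ and $q_1>10/17$

If $a=0$, then $X\le\omega z$. Let $a=1$. We have $y<7/17$. Sending the mass to facility 1 in (3.3) gives $\ell_s\le2uq_s^2$ for $s\ne1$.

Suppose $q_2\le1/10$. Using $\ell'_1\le2+z-\varphi$ and $Q'\le7/170$, we get
$$X\le\omega z+\omega(1-u)-u+u\big[(1+\omega)y^2+(3+\omega)Q'\big]\le\omega z+0.236-0.428+0.163\le z.$$

Suppose now that $x:=q_2>1/10$. We use $\ell_1'\le(1+u)d_2-\varphi=2u(1+u)\delta+\Delta$. For $s\neq1$ we have $\omega\le1-q_s$, so by (3.5) the coefficient of $\ell_s$ in $X$ is at most $1-q_s+z(1/u+1)$. These terms add up to at most
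$$2uyx(1-x)+2(1+u)y^2z\le2uyx(1-x)+z.$$
Substituting $\delta=1-y-x$ and $\Delta\le u(y^2+xy)$, we obtain
$$\tfrac{17}u(X-z)\le3-20x-20y+24y^2+58xy-34x^2y.$$
The right side is convex in $y\in[x,7/17]$, so we check the two endpoints.

- At $y=7/17$ it equals $-\frac{337}{289}+\frac{66}{17}x-14x^2$, which is negative for all $x$.
- At $y=x$ it equals $3-40x+82x^2-34x^3$. This is convex on $[1/10,7/17]$ and negative at both ends.

Hence $X\le z$.

In all remaining cases, put $\bar P_s=P_s$ for $s\notin Y$ and $\bar P_s=10/17$ for $s\in Y$. Then
$$X\le\sum_s(1-\bar P_s)\ell_s-(\varphi-a),\qquad \bar P_s\ge\min\{P_s,q_s\}.\tag{3.7}$$

#### 3.2.2. Clients that use one facility

Let $n=1$ and $1\notin Y$. Here we do not scale, and $a=0$ is allowed. We have $\varphi=(1+u)a$. Put $c=P_1$. If $c=1$, then (3.1) is immediate. So let $c<1$; in particular, $o$ is not facility 1.

We first bound $\varphi_j(S\setminus\{1\})$. Let $m=\max_{t\ne1}P_t$ and $r_*=\tau-2uRm=\min_{t\neq1}r_t$. Use the vector $\nu_t=P_t/(1-c)$, $t\ne1$, in (2.1). By (2.3),
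$$\varphi_j(S\setminus\{1\})\le z+\tau-2uR(1-c)\|\nu\|^2+u(z+r_*)\|\nu\|^2.$$
This is linear in $\|\nu\|^2\in[0,m/(1-c)]$, so it is at most
$$\max\Big\{z+\tau,\ (z+r_*)\Big(1+\frac{um}{1-c}\Big)\Big\}.$$

We know that $\tau-2uRc\le r_1\le a+z$ and $R\le a+z$. Therefore $\tau\le(1+2uc)(a+z)$. If $m\le c$, we likewise get $r_*\le(1+2u(c-m))(a+z)$. If $m>c$, then $r_*=R$ and $R(1+2u(m-c))=\tau-2uRc\le a+z$.

Replace $m$ by 0 if the first term attains the maximum. Then, for some $m\in[0,1-c]$,
$$(1-c)\varphi_j(S\setminus\{1\})\le(1-c+um)z+H(a+z),$$
where
$$H=\begin{cases}(1-c+um)(1+2u(c-m))&\text{if }m\le c,\\[2pt](1-c+um)/(1+2u(m-c))&\text{if }m\ge c.\end{cases}$$

Next, for $s\ne1$ and $\eta\in[0,1]$, putting mass $\eta$ on $o$ gives
$$I_s\le\eta z+\big(1+u-(1+2u)\eta+2u\eta^2\big)a.$$
Set $v=(1-c)\eta$ and compare the coefficients of $z$ and of $a$ in (3.1). It suffices to find $v\in[0,1-c]$ such that
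$$H\le1+u(1-c-m)-v,\tag{3.8}$$
$$H\le u+(1+2u)v-\frac{2uv^2}{1-c}.\tag{3.9}$$

*Suppose $c>1/2$.* Put $x=1-c$ and $v=x/2$. Since $m\le x<1/2$, it is enough to show $H\le3/4$ and $H\le(3+5x)/7$. By the inequality of arithmetic and geometric means,
$$H\le\frac{(2x+1+2uc)^2}{8}=\frac{(13+8x)^2}{392}<\frac34.$$
This bound is at most $(3+5x)/7$ when $64x^2-72x+1\le0$, which holds for $x\in[1/10,1/2]$. For $x<1/10$ we have $H\le(1+u)(1+2u)x<3/7$.

*Suppose $c\le1/2$.* Put $v=\frac25-\frac c{10}-\frac{9m}{50}$. Then (3.8) reads $H\le\frac{36}{35}-\frac{23}{70}c-\frac{87}{350}m$.

If $m=c-\xi$ with $0\le\xi\le c$, the right side minus the left side equals
$$\frac1{35}-\frac c{175}-\frac{9\xi}{50}+\frac{6\xi}7\cdot\frac{4c+3\xi}7\ \ge\ \frac9{350}-\frac{9\xi}{50}+\frac{6\xi^2}7>0.$$
On $c\le m\le1-c$ the function $H$ is convex in $m$, so only the endpoint $m=1-c$ remains. There, bounding a concave function by its tangent at $c=0$,
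$$H=\frac{10(1-c)}{13-12c}\le\frac{10}{13}-\frac{10c}{169}\le\frac{39}{50}-\frac{2c}{25},$$
which is (3.8).

Given (3.8), inequality (3.9) follows from
$$20v-\frac{6v^2}{1-c}-7+3(c+m)\ge0.$$
The left side is concave in $(c,m)$. At the vertices $(0,0)$, $(0,1)$, $(\frac12,0)$ and $(\frac12,\frac12)$ of the domain it equals $0.04$, $0.1096$, $0.03$ and $0.3888$. This proves (3.1) for $n=1$.

#### 3.2.3. Clients that use at least three facilities

From now on $n\ge2$ and $a=1$.

Suppose $q_1<1/2$, which forces $n\ge3$. In (3.3) take $\nu$ uniform on the rest of the support. The last term of (3.3) is at most $2u^2\delta\le2uy\delta\le2u(q_1-Q)$. By (3.2), (3.5) and (3.7),
$$X\le\frac{u}{n-1}\Big(Q-n\sum_sq_s^3\Big)+\frac n{n-1}(1+uq_1)Qz\le\frac32\cdot\frac{17}{14}\cdot\frac12\,z\le z.$$
Here we used $Q\le q_1$ and Chebyshev's sum inequality $n\sum q_s^3\ge Q$.

For $q_1\ge1/2$ we prove a statement that will also serve when $n=2$. Put
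$$\kappa=u^2\delta(1+y^2),\qquad b_s=\tfrac32uq_s^2+[s=1]\,\kappa.$$

**Lemma 3.4.** *Let $q_1\ge1/2$, and let $z=z'+\gamma$ with $z',\gamma\ge0$. Suppose that for all $s\le n$,*
$$\ell_s\le b_s+\gamma q_s\qquad\text{and}\qquad(1+z)\bar P_s\ge q_s-z'(1/u+1-q_s).$$
*Then $X\le z$.*

*Proof.* Define
$$X_0=\sum_sb_s-(\varphi-1)=\tfrac12uQ+\kappa-2u(q_1-Q),$$
$$W=\sum_sq_sb_s,\qquad V=\sum_sb_s(1/u+1-q_s).$$
We first show that
$$X_0\le u,\qquad X_0V\le W,\qquad \tfrac32X_0\le W.\tag{3.10}$$

Comparing coefficients gives $u(1+y^2)-2y\le(1-y)(\frac12-2uy)$, and the right side is positive. Since $\delta(1-y)\le Q$ and $1-Q\le2y$,
$$X_0\le\tfrac12uQ+u\delta\big(u(1+y^2)-2y\big)\le uQ(1-2uy)\le\frac{uQ}{1+u(1-Q)}\le u.$$
From $\sum q_s^3\ge Q^2$ and $q_1\ge Q$ we get $W\ge Q\sum b_s$. Hence $V\le W(1+u(1-Q))/(uQ)$, and the second inequality of (3.10) follows.

For the third, note that $\sum q_s^3=q_1Q-\sum q_s^2(q_1-q_s)\ge q_1Q-\frac12(q_1-Q)$. Therefore
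$$\tfrac23W-X_0\ge u(q_1-\tfrac12)Q+\tfrac32u(q_1-Q)-\kappa\ge u\delta\big[(\tfrac12-y)(1-y)+\tfrac32y\big]-\kappa.$$
The last expression equals $u\delta(\frac12+y^2)-\kappa\ge0$. This proves (3.10).

Since $b_s\le q_s$, we have $(b_s+\gamma q_s)/(1+z)\ge b_s/(1+z')$. By (3.7) and the hypotheses,
$$X\le X_0+\gamma-\sum_s\bar P_s(b_s+\gamma q_s)\le X_0+\gamma-\frac{(W-z'V)^+}{1+z'}.$$
If $z'\ge X_0$ we are done. Otherwise $z'<X_0\le u$, and (3.10) gives
$$W-z'V\ge W(1-z'/X_0)\ge\tfrac32(X_0-z')\ge(1+z')(X_0-z').$$
Thus $X\le z'+\gamma=z$. ☐

Now let $n\ge3$ and $q_1\ge1/2$. Take $\nu$ uniform on the rest of the support in (3.3). Then $\|\nu\|^2\le1/2$, and for $s=1$,
$$\|q'\|^2=Q'+\frac{1-y^2}{n-1}\le\frac{1+y^2}2.$$
So $\ell_s\le b_s$. By (3.6), Lemma 3.4 applies with $\gamma=0$.

#### 3.2.4. Clients that use two facilities

Let $n=2$. Then $q_2=(1-\delta)/2$ and $\Delta=2uq_2^2\le u/2$. Sending the mass of each facility to the other one gives
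$$\ell_1\le\Lambda:=\Delta+2u(1+u)\delta,\qquad \ell_2\le\Delta.$$
For a probability vector $(x_1,x_2)$ with $g=x_2-x_1$, direct substitution shows that
$$(1-x_1)\Lambda+(1-x_2)\Delta-(\varphi-1)=\Gamma(g):=u\delta\big(\delta-1+u+(1+u)g\big).$$
The vector $q$ corresponds to $g=-\delta$, and $\Gamma(-\delta)\le0$. We distinguish three cases.

**Case 1: $P_t>0$ for some $t\ge3$.** Let $\gamma=(d_t-\theta)/2\ge0$. By (3.4) and $R\le1+z$,
$$(1+z)P_s\ge q_s-(z-\gamma)/u\qquad(s=1,2).$$
If $\gamma\le z$, take $\nu$ uniform on $\{1,2,t\}\setminus\{s\}$ in (3.3). This gives $\ell_s\le b_s+\gamma q_s$, and Lemma 3.4 applies.

If $\gamma>z$, then $\bar P_s\ge q_s/(1+z)$, and so
$$(1+z)X\le\Gamma(-\delta)+z(\Lambda+2\Delta-u).$$
The last bracket is convex in $\delta$, with values $u/2$ at $\delta=0$ and $u+2u^2$ at $\delta=1$. It is therefore less than 1, and $X\le z$.

**Case 2: $P_1+P_2=1$ and $P_1\ge q_1$.** Then $\bar P_1\ge q_1$. Applying (3.5) to facility 2 gives $X\le\Gamma(-\delta)+\Delta z(1/u+1)\le z$.

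**Case 3: $P_1+P_2=1$ and $P_1<q_1$.** Let $g=P_2-P_1$. We have $\bar P_1\ge P_1$ and $\bar P_2\ge\min\{P_2,\frac12\}$. Together with (3.4) for $s=1$ and $t=2$, this gives
$$X\le\Gamma(g)+ug^+q_2^2,\qquad z\ge u\delta+uRg.$$
Assume for a contradiction that $X>z$.

If $g\ge0$, then $X\le u\delta+ug(\delta+q_2^2)$, so $z<2u\delta+uq_2^2$. Facility 2 is nearest to $o$, so
$$R\ge d_2-z>1-uq_2^2\ge\delta+q_2^2.$$
Hence $z\ge u\delta+uRg\ge X$, a contradiction.

If $g<0$, then $0\le z<\Gamma(g)\le u^2$. This implies $(1+u)|g|<\delta-1+u$ and $R\le1+z<1+u$. Hence $z\ge u\delta-u(1+u)|g|>u(1-u)>u^2$, again a contradiction.

This completes the proof of Lemma 3.2. ☐

### 3.3. Forming balanced swaps

Lemma 3.2 considers one closed facility at a time, whereas a swap must close as many facilities as it adds. Let
$$S_0=S\setminus\{\pi(o):o\text{ is rigid}\}.$$
We use one construction when $S_0$ is small and another when it is large.

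#### 3.3.1. Swaps when $|S_0|\le6\epsilon^{-5}$

Call $o$ and $\pi(o)$ *matched* if $o$ is rigid and is the only facility that $\pi$ maps to $\pi(o)$. Let $n_f$ be the number of flexible facilities. The number of rigid facilities exceeds the number of their images by $|S_0|-n_f$. So at most $2(|S_0|-n_f)$ rigid facilities share their image with another rigid one, and at most $n_f$ further rigid facilities share it with a flexible one. Thus at most $2|S_0|\le p$ facilities of $S^*$ are unmatched.

We give weight 1 to the swap of each matched pair, and to one swap $G$ that exchanges all the unmatched facilities, if there are any.

**Lemma 3.5.** *These swaps change the potential of each client by at most $(1+u)z-a+O(\epsilon)(a+z)$ in total.*

*Proof.* When a matched facility $s$ is replaced by its partner $o'$, we can move the mass $q_s$ to $o'$. The potential then rises by at most
$$(q_s+u[s=1])\,d(s,o').\tag{3.11}$$
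If $s\ne\pi(o)$, rigidity gives $d(s,o')\le\epsilon\,d(o',\pi(o))$, and so $d(s,o')\le2\epsilon\,d(s,\pi(o))$. If also $q_s>0$, then $d(s,\pi(o))\le2a+(a+2z)$. All pairs with $s\neq\pi(o)$ therefore contribute $O(\epsilon)(a+z)$ together.

The swap that opens $o$ contributes at most $(1+u)z-\varphi$. This finishes the proof if $o$ is unmatched, or if $G$ closes no facility in the support of $q$.

Otherwise $o$ is matched and some $t\ne\pi(o)$ has $d_t\le2a$. Then $R\le\epsilon(2a+z)$. The swap $G$ keeps $\pi(o)$ open, so it contributes at most $(1+u)(z+R)-\varphi$. By (3.11), the pair of $o$ contributes at most $(1+u)R$. ☐

#### 3.3.2. Swaps when $|S_0|>6\epsilon^{-5}$

Here we use the random map $\sigma$.

**Lemma 3.6.** *With probability at least $1-\epsilon$ we have $|E|\ge\epsilon^{-3}$.*

*Proof.* Only flexible facilities can be mapped into $S_0$, and there are at most $|S_0|$ of them. Each chooses any given facility with some probability $x\le1-\epsilon^2$. In this range, concavity of the logarithm gives
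$$1-x\ge(\epsilon^2)^{x/(1-\epsilon^2)}\ge(\epsilon^2/e)^x.$$
By Jensen's inequality, the mean $\mu$ of $|E\cap S_0|$ is at least $|S_0|\epsilon^2/e>2\epsilon^{-3}$.

The events $s\in E$ are pairwise negatively correlated, because $1-x-x'\le(1-x)(1-x')$. Hence the variance is at most $\mu$. Chebyshev's inequality bounds the probability of failure by $4/\mu\le\epsilon$. ☐

Suppose that $|E|\ge\epsilon^{-3}$. We first define weighted moves.

1. For each $s\notin E$, remove $s$ and open the core of its star. This move has weight $\omega$ if $s$ is heavy and $s\notin S^*$, and weight 1 otherwise.
2. For each $o\in S^*$, open $o$ alone, with the weight needed to make the total weight of the moves that open $o$ equal to 1.

If $o\in S\cap S^*$, then $o$ lies in the core of its own star, and its second move has weight zero.

A move that opens $m$ more facilities than it removes is completed to a swap by also closing $m$ facilities of $E$. We divide its weight equally among all the ways of choosing them. Note that $m\le1/\epsilon$. The resulting swaps have size at most $h\le p$ and total weight at most $k$.

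Since $|S|=|S^*|$, there are at most $|E|/(h-1)=\epsilon|E|$ heavy facilities. The weighted number of added closings is $|E|$, plus $1-\omega$ for each heavy facility outside $S^*$. This gives two more facts.

III. Each facility of $E$ is closed with total weight between 1 and $1+\epsilon$.

IV. Any two distinct facilities are closed together with total weight at most $(1+\epsilon)\epsilon^{-1}/|E|\le2\epsilon^2$.

Fix a client $j$, with the notation of Section 3.2. Let $Y$ be the set of facilities that are crowded for $o$. For every outcome $\sigma$ define
$$U_j=I_{\sigma(o)}+\sum_{s\notin Y,\ s\ne\sigma(o)}\ell_s+\omega\sum_{s\in Y}\ell'_s\ \ge0,\qquad M=3(a+z)/\epsilon.$$
We always have $r_{\sigma(o)}\le R/\epsilon$, and hence $z+2r_{\sigma(o)}\le M$.

**Lemma 3.7.** $\mathbb E[U_j]\le\varphi+\beta z-a+O(\epsilon)(a+z)$.

*Proof.* In every outcome $U_j=O(M)$. Indeed, $\sum_{s\ne1}\ell_s\le2ua$ and $\ell'_1\le2a+z$, and $\ell_1\le(1+u)M$ whenever $\sigma(o)\ne1$.

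Condition on the choices of all facilities other than $o$. By fact I this determines $Y$. When $\sigma(o)$ is drawn from $P$, the mean of $U_j$ is the left side of (3.1). The remaining event has probability at most $2\epsilon^2$ and contributes $O(\epsilon^2M)$. ☐

**Lemma 3.8.** *If $|E|\ge\epsilon^{-3}$, the weighted sum of the changes of $\varphi_j$ over all the swaps is at most $(1+\epsilon)U_j-\varphi+O(\epsilon)(a+z)$.*

*Proof.* A swap that closes $\sigma(o)$ opens a facility that is no farther from $\sigma(o)$ than $o$ is. So after every swap, $j$ has an open facility within distance $M$, and its potential is at most $2M$.

*Swaps that open $o$.* These have total weight 1. After such a swap the potential is at most $(1+u)z$. It is at most $I_{\sigma(o)}$ unless facility 1 is among the added closings, which happens with weight at most $\epsilon^2$. These swaps therefore contribute at most $I_{\sigma(o)}-\varphi+2\epsilon^2z$.

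Let $w_s$ be the total weight of the remaining swaps that close $s$. Then $w_s\le1+\epsilon$ for all $s$. By fact I, $w_s\le\omega$ for $s\in Y$. By fact II, $w_{\sigma(o)}=0$ if $\sigma(o)\notin Y$. It is thus enough to bound the contribution of the remaining swaps by
$$\sum_{s\notin Y}w_s\ell_s+\sum_{s\in Y}w_s\ell'_s+O(\epsilon)(a+z).\tag{3.12}$$
Let $q^s$ be the soft assignment of $j$ to $S\setminus\{s\}$.

*Remaining swaps that keep facility 1.* These cause no change if $a=0$, so let $a>0$. For $s\ne1$ put $\xi^s=q^s-q$. Closing $s$ keeps the nearest distance and cannot lower the threshold. So $\xi^s_s=-q_s$, while the other coordinates of $\xi^s$ are nonnegative and sum to $q_s$. In particular, $\langle\xi^s,\xi^t\rangle\le q_sq_t$ for $s\ne t$.

Suppose the swap closes the set $A$. The probability vector $q+\sum_{s\in A}\xi^s$ has objective value at most
$$\varphi+\sum_{s\in A}\ell_s+ua\sum_{s\ne t\in A}q_sq_t$$
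in (2.1), where the last sum is over ordered pairs. Its mass on $A$ is $\sum_{s\ne t\in A}\xi^s_t$. Moving this mass to facility 1 raises the objective by at most $2ua$ per unit. The potential therefore rises by at most
$$\sum_{s\in A}\ell_s+ua\sum_{s\ne t\in A}(q_sq_t+2\xi^s_t).$$
By fact IV, the weighted sum of the second terms over all swaps is at most $6u\epsilon^2a$.

*Remaining swaps that close facility 1.* We have two bounds.

First suppose $d_2\le M$. The swaps that also close facility 2 have weight at most $2\epsilon^2$ and contribute $O(\epsilon^2M)$. For the others, start from $q^1$ and move its mass on the closed set $A$ to facility 2. The potential rises by at most $\ell_1+2uM\sum_{t\in A\setminus\{1\}}q^1_t$. By fact IV, the total contribution is at most $w_1\ell_1+O(\epsilon^2M)$.

Next suppose $1\in Y$. Each of these swaps opens $h$ facilities within distance $r_1\le a+z$ of facility 1. By (2.2), the total contribution is at most $w_1(2a+z-\varphi)+O(\epsilon)(a+z)$.

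If $1\notin Y$ and $w_1>0$, then $\sigma(o)\ne1$. So $d_2\le M$, and the first bound applies. If $1\in Y$, then either both bounds apply, or $d_2>M$ and $\ell'_1=2a+z-\varphi$. In every case (3.12) follows. ☐

#### 3.3.3. Putting it all together

*Proof of Theorem 3.1.* In both constructions, each facility of $S^*$ belongs to the set $B$ of swaps of total weight exactly 1. Each facility of $S$ belongs to the set $A$ of swaps of total weight at least $\omega=1/\beta$. The opening costs therefore contribute at most
$$\beta\,\mathrm{cost}_f(S^*)-\mathrm{cost}_f(S).$$
It remains to bound the contribution of the clients by
$$\beta\,\mathrm{cost}_s(S^*)-\mathrm{cost}_s(S)+O(\epsilon)\big(\mathrm{cost}_s(S)+\mathrm{cost}_s(S^*)\big).\tag{3.13}$$

When $|S_0|\le6\epsilon^{-5}$, this is the sum of Lemma 3.5 over all clients.

Otherwise, Lemma 3.6 and $U_j\ge0$ show that some outcome $\sigma$ satisfies both $|E|\ge\epsilon^{-3}$ and
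$$\sum_jU_j\le\frac1{1-\epsilon}\sum_j\mathbb E[U_j].$$
We use the swaps of this outcome. Lemmas 3.7 and 3.8, together with $\varphi\le2a$, give (3.13). ☐

### 3.4. A nearly tight example

**Theorem 3.9.** *For every constant $p$, the locality gap of $\Phi$ under p-swaps is at least $33/14$, even if all opening costs are zero.*

*Proof.* For large $N$ let $k=22N$, $m=3N+p$ and $w=\lfloor33N/14\rfloor-1$. The facilities form three disjoint sets $S$, $T_1$ and $T_2$, of sizes $k$, $m$ and $k-m$. Join every two facilities by an edge of length 2. Place one client at the midpoint of each edge between $S$ and $T_1$, and $w$ clients at each facility of $T_2$. Distances are shortest-path distances.

A midpoint client has potential $10/7$ if exactly one end of its edge is open, $17/14$ if both ends are open, and at least 3 if neither is. Consider a p-swap applied to $S$.

- Each closed facility has at least $m-p$ midpoint clients that are left with no open end. They lose at least $\frac{11}7(m-p)=\frac{33N}7$ in total.
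- Each opened facility of $T_1$ saves at most $\frac3{14}k=\frac{33N}7$.
- Each opened facility of $T_2$ saves $2w(1+u/k)\le\frac{33N}7$.

No other client's potential changes, so $S$ is a local optimum. Finally,
$$\frac{\mathrm{cost}(S)}{\mathrm{cost}(T_1\cup T_2)}=1+\frac{2w(k-m)}{km}\longrightarrow\frac{33}{14}\qquad\text{as }N\to\infty.\qquad☐$$

## 4. A lower bound for all separable potentials

A potential can improve on the cost only by distinguishing clients that have equal service costs but different alternatives. In the following instance, a single facility of constant opening cost makes this information useless.

*Proof of Theorem 1.2.* Choose $f$ with $\chi(f)\ge\chi(0)+2Lp$. This number does not depend on $k$. The facilities are $s_1,\dots,s_k$ and $o_1,\dots,o_{k-1}$, all of cost zero, and one more facility $o_0$ of cost $f$. Let $d(o_0,s_i)=1$ for all $i$, and let all other distances between distinct facilities be 2. Place one client at every facility except $o_0$.

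Let $S=\{s_1,\dots,s_k\}$, and let $\psi_0\le2L$ be the value of $\psi$ on the multiset of $k$ copies of 2. A client located at an open facility contributes zero. Hence every set of $k$ facilities that avoids $o_0$ has the same potential, namely $k\chi(0)+(k-1)\psi_0$.

A p-swap that opens $o_0$ raises the facility term by at least $2Lp$. The only clients that gain are those at the other newly opened facilities, and together they gain at most $(p-1)\psi_0\le2Lp$. Therefore $S$ is a local optimum.

The cost of $S$ is $2(k-1)$, while $\{o_0,o_1,\dots,o_{k-1}\}$ costs $k+f$. The ratio tends to 2 as $k$ grows. ☐

This argument uses a positive opening cost, so it does not give the same bound for the k-median problem.
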